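\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\def\x{{\sf x}}
\def\y{{\sf y}}
\def\cA{{\cal A}}
\def\cI{{\cal I}}
\newcommand{\Fh}{\widehat F}
\newcommand{\gh}{\widehat\gamma}
\newcommand{\Pb}{\overline\Phi}
\newcommand{\Poi}{{\rm Poi}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ve}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\title{Distribution-based Thresholding for Variable Screening Is Asymptotically Exact in the Sharp Range $\log p=o(n^{2/3})$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Correlation screening needs a threshold. Cheng, Huang and Huang obtain one by resampling each predictor from its empirical distribution, and they show that it tends to zero when the number of predictors $p$ is $O(n^{2-\delta})$. In this article, we show that it tends to zero whenever $\log p=o(n)$, with no assumption on the predictors. We then find the limiting distribution of the number of false selections. For independent null predictors with six moments and a response whose tails are no heavier than normal, the limit is Poisson with the nominal mean when $\log p=o(n^{2/3})$. The same holds for bounded predictors and a response with six moments. The exponent $2/3$ is sharp: when $\log p\sim Ln^{2/3}$, the Poisson mean is multiplied by $\exp(-cL^3)$ with an explicit constant $c$. For a bounded response, the threshold stays conservative throughout $\log p=o(n)$. False selections are also controlled under arbitrary dependence among the predictors.
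\end{abstract}

\section{Introduction}
Variable screening is the usual first step of a regression analysis with far more predictors than observations. In the linear model
\begin{equation}\label{eq:model}
\y=\sum_{j=1}^p\beta_j\x_j+\ve,
\end{equation}
sure independence screening~\cite{FL} ranks the predictors by their absolute sample correlations with $\y$, and one has to decide where to cut the list. A natural way is to compare with artificial predictors that are unrelated to the response~\cite{FFS,ZLLZ}. Cheng, Huang and Huang~\cite{CHH} generate such predictors by resampling each column of the data matrix with replacement. Their threshold $t_{\alpha,n}$ is the $(1-\alpha)$ quantile of the largest absolute correlation between the response and a resampled column.

The two theorems of~\cite{CHH} both assume $p=O(n^{2-\delta})$. The first states that $t_{\alpha,n}\to0$ in probability if the empirical sixth moments of the columns are uniformly bounded in probability. The second gives a Poisson bound for the number of false selections. It assumes normal data, and it concerns a normal approximation threshold, not $t_{\alpha,n}$. The number of false selections made by $t_{\alpha,n}$ is not studied there.

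Larger $p$ has been treated for related resampling methods. Fan, Shao and Zhou~\cite{FSZ} justify a multiplier bootstrap for the maximum spurious correlation of sub-Gaussian, possibly correlated, predictors when $\log p=o(n^{1/7})$. Hill~\cite{Hill} treats marginal regressions with serially dependent data, with an exponent below $1/4$. The closest results concern simultaneous $t$-tests. Fan, Hall and Yao~\cite{FHY} prove that bootstrap calibration is accurate for bounded data when $\log p=o(n^{1/2})$. Liu and Shao~\cite{LS} pool the bootstrap distributions over the coordinates and reach the same range under sub-Gaussian tails, or under six moments if the data are truncated before resampling. For maxima of self-normalized sums, Wu, Guo and Zhou~\cite{WGZ} give relative error bounds for the multiplier bootstrap, and Das~\cite{Das} shows that under marginal moment conditions the empirical bootstrap can fail already for nearly linear $p$.

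We leave the threshold of~\cite{CHH} unchanged and prove the following.
\begin{enumerate}
\item {\sf Sure screening} (Subsection~\ref{sec:thr}). The threshold tends to zero when $\log p=o(n)$. Nothing is assumed about the predictors, and the range cannot be enlarged.
\item {\sf False selections} (Subsection~\ref{sec:false}). This is the main result. With $\lambda_0=-\log(1-\alpha)$, there are three regimes.
\begin{itemize}
\item If $\log p=o(n^{2/3})$, the number of false selections is asymptotically Poisson with mean $\lambda_0$. Six moments of the predictors suffice, with no truncation and no smoothness condition.
\item If $\log p\sim Ln^{2/3}$, it is asymptotically Poisson with an explicit mean, which is in general smaller than $\lambda_0$.
\item For larger $p$, up to $\log p=o(n)$ if the response is bounded, the Poisson upper bound of~\cite{CHH} still holds.
\end{itemize}
\item {\sf Dependence and the normal threshold} (Subsection~\ref{sec:dep}). For $\log p=o(n^{2/3})$, false selections are controlled under any dependence among the predictors. The normal approximation threshold breaks down already when $\log p$ is of order $n^{1/3}$.
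\end{enumerate}

The exponent $2/3$ has a precedent in one dimension. For a single light-tailed mean, Hall~\cite{Hall} found that the bootstrap has small relative error for deviations $x=o(n^{1/3})$, and $x^2$ plays the role of $2\log p$. For heavy tails that accuracy is lost, as shown by Wood~\cite{Wood}. Here the threshold depends on exponentially many columns, some of which contain extreme outliers. We therefore need the expectation of the bootstrap tail probability, and not only its behavior for a typical sample.

Section~\ref{sec:method} describes the threshold and states the theorems. Section~\ref{sec:ex} gives examples, two of which show that assumptions cannot be relaxed. Section~\ref{sec:conc} concludes, and all proofs are in Section~\ref{sec:proof}.

\section{Method and results}\label{sec:method}
\subsection{Distribution-based thresholding}\label{sec:thr}
We observe $n$ IID copies $(\x_{i1},\dots,\x_{ip},\y_i)$ of $(\x_1,\dots,\x_p,\y)$. The number $p$ and the laws of the predictors may depend on $n$. The law of $\y$ is fixed and has positive finite variance. Model~(\ref{eq:model}) is used only to define the active set $\cA=\{j:\beta_j\ne0\}$.

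Let $Y_n=(\y_1,\dots,\y_n)^\top$, and let $y_1,\dots,y_n$ be its entries standardized so that $\sum y_i=0$ and $\sum y_i^2=n$. We ignore the event that $Y_n$ is constant, whose probability tends to zero. For $\xi\in\mathbb R^n$, let $r(\xi)$ be the sample correlation of $\xi$ and $Y_n$, with $r(\xi)=0$ for constant $\xi$. Let $r_j$ be its value at the $j$-th column of the data.

Given the data, let $\x_1^*,\dots,\x_p^*$ be independent, where $\x_j^*$ consists of $n$ draws with replacement from the $j$-th column. Put $\pi_j^*(t)=P\{|r(\x_j^*)|>t\mid\text{data}\}$. The threshold of~\cite{CHH} is
\begin{equation}\label{eq:G}
t_{\alpha,n}=\inf\{t:G(t)\ge1-\alpha\},\qquad G(t)=\prod_{j=1}^p\{1-\pi_j^*(t)\},
\end{equation}
where $\alpha\in(0,1)$ is fixed. The selected set is $\widehat\cA_n=\{j:|r_j|>t_{\alpha,n}\}$.

\begin{thm}\label{thm:1}
For every data set and every $M>0$,
\begin{equation}\label{eq:det}
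t_{\alpha,n}\le 2M\sqrt{\frac{\log(2p/\alpha)}{n}}+\Big(\frac1n\sum_{i=1}^ny_i^21\{|y_i|>M\}\Big)^{1/2}.
\end{equation}
In particular, if $\log p=o(n)$, then $t_{\alpha,n}\to0$ in probability.
\end{thm}

\begin{cor}\label{cor:1}
Suppose that $\cA$ is finite and that $\cA$ and the joint law of $\y$ and the active predictors are fixed. Suppose that each active predictor has finite variance and nonzero correlation with $\y$. If $\log p=o(n)$, then $P(\cA\subset\widehat\cA_n)\to1$.
\end{cor}

\subsection{The number of false selections}\label{sec:false}
Let $\cI_0$ be the index set of $p-\kappa$ nondegenerate predictors, each independent of $\y$. We call them null predictors. The other $\kappa$ predictors are arbitrary. Let $N=|\widehat\cA_n\cap\cI_0|$. A tilde denotes a variable standardized to mean zero and variance one, $\Pb$ is the standard normal tail function, and $\Poi(\lambda)$ is a Poisson variable with mean $\lambda$.

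In Theorems~\ref{thm:2}--\ref{thm:4} we assume that $p\to\infty$, that $\kappa=o(\log p)$, and that one of the following conditions holds for some constant $K$ and all $j\in\cI_0$.
\begin{itemize}
\item[(A)] $E\tilde\x_j^6\le K$, $P(|\tilde\y|>w)\le K\Pb(w)$ for all $w\ge0$, and $\log p=O(n^{2/3})$.
\item[(B)] $E\tilde\x_j^6\le K$, $\y$ is bounded, and $\log p=o(n)$.
\item[(C)] $|\tilde\x_j|\le K$, $E|\y|^q<\infty$ for some $q\ge4$, and $\log p=O(n^{1-2/q})$.
\end{itemize}
Let $\gamma_\y=E\tilde\y^3$. For a standardized variable $X$ with law $F$ and a finite sixth moment, put
\begin{equation}\label{eq:psi}
\gamma=EX^3,\qquad \psi(u)=u^3-3u-\gamma-\tfrac32\gamma(u^2-1),\qquad \tau^2=E\psi(X)^2 .
\end{equation}
Thus $\tau^2$ is the asymptotic variance of the sample skewness under $F$.

\begin{thm}\label{thm:2}
Suppose that $\y$ and the null predictors are mutually independent.
\begin{itemize}
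\item[(a)] $t_{\alpha,n}/\sqrt{2n^{-1}\log p}\to1$ in probability, and for every integer $k\ge1$,
\[
\limsup_{n\to\infty}P(N\ge k)\le P\{\Poi(\lambda_0)\ge k\}\le\lambda_0^k/k!.
\]
\item[(b)] If $\log p=o(n^{2/3})$, then $N$ converges in distribution to $\Poi(\lambda_0)$.
\item[(c)] Suppose that the standardized null predictors have a common fixed law $F$ and that $n^{-2/3}\log p\to L$. If $L<\infty$, then $N$ converges in distribution to
\[
\Poi\Big(\lambda_0\exp\big\{-\tfrac19\gamma_\y^2\tau^2L^3\big\}\Big).
\]
If $L=\infty$ and $\gamma_\y\tau\ne0$, then $P(N=0)\to1$.
\end{itemize}
\end{thm}

By part (c), the range in part (b) cannot be enlarged when $\gamma_\y\tau\ne0$. Informally, the reason is as follows. The tail probability of $r_j$ at $t$ contains the factor $\exp(\gamma\gamma_\y nt^3/6)$. Resampling replaces $\gamma$ by the sample skewness, whose error is about $\tau n^{-1/2}$. This matters when $nt^6$ is of order one, and $t^2$ is about $2n^{-1}\log p$.

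\medskip\noindent{\bf Remark.} If $\gamma_\y=0$, the range is larger. Part (b) then holds for $\log p=o(n^{3/4})$, under (B) with $E\tilde\x_j^8\le K$ or under (C) with $q\ge8$.

\subsection{Dependent predictors and the normal threshold}\label{sec:dep}
Let $\Pi(t)=\sum_{j\in\cI_0}P(|r_j|>t\mid Y_n)$ be the expected number of false selections at a fixed cutoff $t$. The next theorem shows that $t_{\alpha,n}$ asymptotically solves $\Pi(t)=\lambda_0$, although the resampling ignores the dependence among the predictors.

\begin{thm}\label{thm:3}
Let the dependence among the predictors be arbitrary, and let $\log p=o(n^{2/3})$. Then $\Pi(t_{\alpha,n})\to\lambda_0$ in probability, and $\limsup_nP(N\ge k)\le\lambda_0/k$ for every $k\ge1$.
\end{thm}

The normal approximation threshold of~\cite{CHH} is the solution $z_{\alpha,n}$ of $\{1-2\Pb(\sqrt n\,z)\}^p=1-\alpha$. Let $N_z$ be the number of $j\in\cI_0$ with $|r_j|>z_{\alpha,n}$.

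\begin{thm}\label{thm:4}
Suppose that $\y$ and the null predictors are mutually independent. If $\log p=o(n^{1/3})$, then $N_z$ converges in distribution to $\Poi(\lambda_0)$. Suppose instead that the standardized null predictors have a common fixed law $F$ and that $n^{-1/3}\log p\to L$. If $L<\infty$, the limit is Poisson with mean $\lambda_0\cosh(\sqrt2\,\gamma\gamma_\y L^{3/2}/3)$. If $L=\infty$ and $\gamma\gamma_\y\ne0$, then $N_z\to\infty$ in probability.
\end{thm}

Theorem~\ref{thm:4} contains the limiting bound in Theorem 2 of~\cite{CHH}. Similar transitions at $n^{1/3}$ are known for $t$-tests~\cite{FHY,LS} and for the largest entry of a sample correlation matrix~\cite{SZ}.

\section{Examples}\label{sec:ex}
In all four examples, $\kappa$ is fixed and the null predictors are IID with a fixed law and jointly independent of $\y$.

\medskip\noindent{\bf Example 1} (normal data). Condition (A) holds if $\log p=O(n^{2/3})$, and $\gamma_\y=0$. Hence $N$ is asymptotically $\Poi(\lambda_0)$ in this whole range. The condition on $\y$ in (A) also holds in model~(\ref{eq:model}) with bounded active predictors and an independent normal error.

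\medskip\noindent{\bf Example 2} (class indicators). Both data analyses in~\cite{CHH} use a binary response. If $P(\y=1)=a=1-P(\y=0)$, then $\gamma_\y^2=(1-2a)^2/\{a(1-a)\}$. For normal null predictors, $\tau^2=6$, and the limiting mean in Theorem~\ref{thm:2}(c) is $\lambda_0\exp(-2\gamma_\y^2L^3/3)$. So the transition occurs whenever the classes are unbalanced.

\medskip\noindent{\bf Example 3} (the range in Theorem~\ref{thm:1}). Let $\y$ be bounded and let the null predictors have six moments. If $\log p\ge cn$ for some $c>0$, then $t_{\alpha,n}$ does not tend to zero in probability.

\medskip\noindent{\bf Example 4} (the tail condition in (A)). Suppose that $P(\tilde\y>w)\ge\Pb(w/a)$ and $P(\tilde\x_j>w)\ge w^{-m}$ for all large $w$ and $j\in\cI_0$, where $a>1$ and $m>6$. Let $p=\lceil\exp\{(\log n)^2\}\rceil$. Then $t_{\alpha,n}\ge\{a-o_p(1)\}\sqrt{2n^{-1}\log p}$. So the first assertion of Theorem~\ref{thm:2}(a) becomes false if $\Pb(w)$ in (A) is replaced by $\Pb(w/a)$, for any $a>1$.

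\section{Concluding remarks}\label{sec:conc}
The distribution-based threshold has the sure screening property for $\log p=o(n)$ and is asymptotically exact for $\log p=o(n^{2/3})$. Both ranges are sharp. For skewed data, resampling doubles the exponent allowed by the normal approximation. Beyond their ranges the two thresholds also err in opposite directions: resampling becomes conservative, while the normal threshold admits an unbounded number of null predictors.

The results concern one screening pass with the exact quantile~(\ref{eq:G}). They do not cover the later passes of the iterative algorithms in~\cite{CHH}, in which the response is replaced by residuals. The transition at $n^{2/3}$ is a property of sampling with replacement. A permutation of a null column has exactly the law of that column, so the discrepancy studied here does not arise for permutation thresholds such as that of~\cite{FFS}.

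\section{Proofs}\label{sec:proof}
\subsection{Proof of Theorem~\ref{thm:1} and Corollary~\ref{cor:1}}
We use a Hoeffding inequality for permuted sums and include its short proof; see Barber~\cite{Barber} for sharper constants. Condition on the data and on the unordered values of $\x_j^*$. If these are all equal, then $r(\x_j^*)=0$. Otherwise standardize them to $w_1,\dots,w_n$ with $\sum w_i=0$ and $\sum w_i^2=n$. Then $r(\x_j^*)$ is distributed as $n^{-1}\sum w_iy_{\sigma(i)}$ for a uniform permutation $\sigma$. This variable has mean zero and variance $1/(n-1)$. For later use we note that, by Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\pi_j^*(t)\le\{(n-1)t^2\}^{-1}.
\end{equation}

Let $y_i'=y_i1\{|y_i|\le M\}$ and $S=\sum w_iy'_{\sigma(i)}$, so that $ES=0$. By the Cauchy--Schwarz inequality, $S/n$ differs from the correlation by at most the second term of~(\ref{eq:det}). Reveal $\sigma(1),\sigma(2),\dots$ in turn. For $k<n$, the $k$-th martingale difference of $S$ is
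\[
(w_k-\bar w_k)\big\{y'_{\sigma(k)}-E(y'_{\sigma(k)}\mid\sigma(1),\dots,\sigma(k-1))\big\},\qquad \bar w_k=\frac{1}{n-k}\sum_{i>k}w_i .
\]
Helmert's identity $\sum_{k<n}\frac{n-k}{n-k+1}(w_k-\bar w_k)^2=n$ gives $\sum_{k<n}(w_k-\bar w_k)^2\le2n$. By the Azuma--Hoeffding inequality, $P(|S|>nt)\le2\exp\{-nt^2/(4M^2)\}$. This equals $\alpha/p$ when $t$ is the first term of~(\ref{eq:det}), and a union bound over $j$ proves~(\ref{eq:det}).

If $\log p=o(n)$, take $M=\{n/\log(2p/\alpha)\}^{1/4}\to\infty$. The first term tends to zero, and the second does so in probability because $E\y^2<\infty$. Corollary~\ref{cor:1} follows, since $\min_{j\in\cA}|r_j|$ converges in probability to a positive number. \qed

\subsection{Tail probabilities for one predictor}\label{sec:one}
In Subsections~\ref{sec:one}--\ref{sec:propproof}, $\av{\cdot}$ denotes the average over $i=1,\dots,n$. The numbers $y_i$ are nonrandom, with $\av{y_i}=0$, $\av{y_i^2}=1$ and $\gh=\av{y_i^3}$. The variables $X,X_1,\dots,X_n$ are IID with a standardized law $F$, and $\Fh$ is the empirical law of $X_1,\dots,X_n$. We let $t\to0$ and $x=\sqrt n\,t\to\infty$. All of these objects may depend on $n$. We assume one of two settings, with a constant $K$.
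\begin{itemize}
\item {\sf Setting I.} $EX^6\le K$, $\av{1\{|y_i|>w\}}\le K\Pb(w)$ for all $w\ge0$, and $t^6e^{b^2/2}\to0$, where $b=\max_i|y_i|\ge1$.
\item {\sf Setting II.} $|X|\le K$, $\av{y_i^4}\le K$, and $t\max_i|y_i|\to0$. Here we put $b=1$, and functions of a predictor value $u$ are considered only for $|u|\le K$.
\end{itemize}
For a law $H$, write $Hf=\int f\,dH$, and let $P_H$ be the law of a vector $\xi$ with $n$ IID entries from $H$. We abbreviate $r(\xi)$ to $r$. For a function $f$, $Ef$ means $Ef(X)$. The letters $c,C$ denote positive constants that may change from line to line, and inequalities are asserted for large $n$.

\begin{prop}\label{prop}
Let $\pi=P_F(r>t)$ and $\pi^*=P_{\Fh}(r>t)$.
\begin{itemize}
\item[(i)] $\pi\sim P_F(r\ge t)\sim\Pb(x)\exp\{\gamma\gh nt^3/6+O(nt^4)\}$.
\item[(ii)] $\{1-o(1)\}\pi\le E\pi^*\le\exp\{-x^2/2+o(x^2)\}$.
\item[(iii)] If $nt^6\to0$, then $E|\pi^*/\pi-1|\to0$.
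\item[(iv)] Let $F$ be fixed, $\gh^2\to\gamma_\y^2$ and $nt^6\to\ell\in[0,\infty]$. If $\ell=\infty$, assume $\gamma_\y\tau\ne0$. Then $E\pi^*/\pi\to\exp(\gamma_\y^2\tau^2\ell/72)$.
\end{itemize}
\end{prop}

The proof uses an exponential tilt with a quadratic term, together with a decomposition according to the size of the normalizer. Both devices come from the theory of self-normalized sums (Shao~\cite{Shao}; Jing, Shao and Wang~\cite{JSW}). We apply the tilt constructed for $F$ to $\Fh$ as well. This reduces $\pi^*/\pi$ to the exponential of a sum of bounded IID variables.

We begin with some elementary facts. In Setting I, letting $w\uparrow b$ in the tail bound, and integrating the tail bound, give
\begin{equation}\label{eq:y}
e^{b^2/2}\le Kn/b,\qquad \av{e^{a|y_i|}}\le(K+1)e^{a^2/2}\quad(a\ge0).
\end{equation}
In both settings, $t^ae^{Cb}\to0$ for all fixed $a,C>0$, because $b^2\le12\log(1/t)$. We use this without comment. Moreover,
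\begin{equation}\label{eq:B}
\av{e^{y_iz-z^2/2+z^2/(4b^2)}}\le C,\qquad e^{y_iz-z^2/2+z^2/(4b^2)}\le Ce^{y_i^2/2},
\end{equation}
for all $z$ in Setting I and for $z=O(t)$ in Setting II. The second case is clear. In the first, the exponent is negative if $|z|>4b$. If $|z|\le4b$, then $z^2/(4b^2)\le4$, and we use~(\ref{eq:y}) and $y_iz-z^2/2\le y_i^2/2$.

Finally, let $f_1,\dots,f_n$ be nonnegative functions with $\bar f=\av{f_i}\le C$. Since $w\le e^{w-1}$, and since $e^w\le1+w+Cw^2$ for $w$ bounded above,
\begin{equation}\label{eq:prod}
\prod_iHf_i\le e^{nH(\bar f-1)},\qquad Ee^{n\Fh(\bar f-1)}=(Ee^{\bar f-1})^n\le\exp\{nE(\bar f-1)+CnE(\bar f-1)^2\}.
\end{equation}

\subsection{The tilt}
For parameters $(\theta,\nu,s)$ in the box $|\theta-t|\le t^{3/2}$, $|\nu|\le t^2$, $|s-1|\le t^2$, put $\varrho=t/\theta$ and define functions of $u$ by
\[
v=(u-\nu)/s,\qquad z=\theta v,\qquad g_i=y_iz-\varrho z^2/2 .
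\]
Let
\begin{gather*}
m_i=Ee^{g_i},\qquad q_i=e^{g_i}/m_i,\qquad a_i=E(q_ig_i),\qquad \ell_i=q_i(g_i-a_i),\\
\bar q=\av{q_i},\qquad h=\bar q-1,\qquad Z=e^{-n\theta t/2}\prod_im_i .
\end{gather*}
Note that $Eh=E\ell_i=0$.

\begin{lem}\label{lem:tilt}
The parameters can be chosen so that
\begin{equation}\label{eq:T1}
\av{a_i}=\theta t/2,\qquad E(\bar qv)=0,\qquad E(\bar qv^2)=1.
\end{equation}
With this choice, uniformly in $u$ and $i$,
\begin{gather}
\log Z=-x^2/2+\gamma\gh nt^3/6+O(nt^4),\label{eq:T2}\\
h(u)=\tfrac16\gh t^3\psi(u)+O\big(t^3(1+|u|^3)\min\{1,t(1+|u|)\}\big),\label{eq:T3}\\
m_i\to1,\qquad \bar qe^{z^2/(8b^2)}\le C,\qquad q_ie^{z^2/(8b^2)}\le Ce^{y_i^2/2},\label{eq:T4}\\
E\av{(q_i-1)^2}=o(1),\qquad E\av{\ell_i^2}=o(x^2),\label{eq:T5}\\
\av{a_i^2}+E\big(\av{\ell_i}^2\big)+E\big|\av{q_ig_i^2}-z^2\big|+E\av{q_i|g_i|^3}=o(t^2).\label{eq:T6}
\end{gather}
\end{lem}

\begin{proof}
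We first treat Setting I. Until the parameters are chosen, all estimates are uniform over the box.

{\it Step 1: expansions.} We have $Ev=O(t^2)$, $Ev^2=1+O(t^2)$, $Ev^3=\gamma+O(t^2)$ and $P(|z|>1)\le Ez^6\le Ct^6$. Since $|\varrho-1|/2\le1/(8b^2)$, (\ref{eq:B}) gives the two inequalities in~(\ref{eq:T4}) with $e^{g_i}$ in place of $q_i$. Hence $\epsilon_i=E(e^{g_i};|z|>1)$ satisfies
\[
\max_i\epsilon_i\le Ct^6e^{b^2/2}\to0,\qquad \av{\epsilon_i}\le Ct^6 .
\]
Since $g_i\le y_i^2/(2\varrho)\le b^2$, we also have
\begin{equation}\label{eq:gk}
|g_i|^ke^{g_i}\le Cb^{2k}(1+e^{g_i}),\qquad k=1,2,3.
\end{equation}
Write $\rho_i=O_*(t^k)$ if $\av{|\rho_i|e^{a|y_i|}}=O(t^k)$ for every fixed $a$. For example, $t^ke^{C|y_i|}=O_*(t^k)$ by~(\ref{eq:y}), and $b^4\epsilon_i=O_*(t^5)$. For $|z|\le1$, Taylor's formula gives
\begin{align*}
e^{g_i}&=1+y_iz+\tfrac12(y_i^2-\varrho)z^2+\tfrac16(y_i^3-3\varrho y_i)z^3+O(z^4e^{C|y_i|}),\\
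g_ie^{g_i}&=y_iz+(y_i^2-\varrho/2)z^2+\tfrac12(y_i^3-2\varrho y_i)z^3+O(z^4e^{C|y_i|}).
\end{align*}
Take expectations, using $\epsilon_i$ and~(\ref{eq:gk}) on $\{|z|>1\}$. This gives
\begin{align*}
m_i&=1+\theta y_iEv+\tfrac12(y_i^2-\varrho)\theta^2+\tfrac16(y_i^3-3\varrho y_i)\gamma\theta^3+O_*(t^4),\\
m_ia_i&=\theta y_iEv+(y_i^2-\varrho/2)\theta^2+\tfrac12(y_i^3-2\varrho y_i)\gamma\theta^3+O_*(t^4),
\end{align*}
as well as $|m_i-1|\le Ct^2e^{C|y_i|}+\epsilon_i$ and $|a_i|\le Ct^2e^{C|y_i|}+Cb^2\epsilon_i$. Thus~(\ref{eq:T4}) holds and $|a_i|\le Cb^2$. Also $m_i-1$ and $a_i$ are $O_*(t^2)$, and their squares are $O_*(t^4)$. Averaging,
\begin{align}
\av{m_i-1}&=\tfrac12(1-\varrho)\theta^2+\tfrac16\gamma\gh\theta^3+O(t^4),\label{eq:m}\\
\av{y_i(m_i-1)}&=\tfrac12\gh\theta^2+O(t^3),\nonumber\\
\av{a_i}&=\theta^2-\theta t/2+\tfrac12\gamma\gh\theta^3+O(t^4).\label{eq:a}
\end{align}
For $|z|\le1$, the relation $1/m_i=1-(m_i-1)+O_*(t^4)$ gives
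\[
\bar q=\av{e^{g_i}}-\av{m_i-1}-z\av{y_i(m_i-1)}+O(z^2t^2+t^4),
\]
and therefore
\begin{equation}\label{eq:h}
h=\tfrac12(1-\varrho)(z^2-\theta^2)+\tfrac16\gh(z^3-3\theta^2z-\gamma\theta^3)+O(z^4+t^4).
\end{equation}
For $|z|>1$ we have $|h|\le C$. In particular, $|h(u)|\le Ct^{5/2}(1+|u|^3)$ for all $u$.

{\it Step 2: choice of the parameters.} Map $(\theta,\nu,s)$ to $(\theta',\nu',s')$, where $\theta'=\theta+t/2-\av{a_i}/\theta$, and $\nu',s'$ are the mean and standard deviation of the probability law $\bar q\,dF$. The map is continuous by dominated convergence. By~(\ref{eq:a}), $\theta'=t-\gamma\gh\theta^2/2+O(t^3)$. By the bound on $h$, both $\nu'$ and $s'-1$ are $O(t^{5/2})$. So the box is mapped into itself, and Brouwer's theorem gives a fixed point, at which~(\ref{eq:T1}) holds.

At this point $\theta=t-\gamma\gh t^2/2+O(t^3)$, so $1-\varrho=-\gamma\gh t/2+O(t^2)$. Then~(\ref{eq:m}) gives~(\ref{eq:T2}), and~(\ref{eq:h}) gives~(\ref{eq:T3}) for $|z|\le1$. For $|z|>1$ we have $t(1+|u|)\ge1/2$, and~(\ref{eq:T3}) follows from $|h|\le C$.

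{\it Step 3: the moment bounds.} Consider the five quantities
\[
\av{(q_i-1)^2},\qquad\av{\ell_i^2},\qquad|\av{\ell_i}|,\qquad|\av{q_ig_i^2}-z^2|,\qquad\av{q_i|g_i|^3}.
\]
For $|z|\le1$ we have $|q_i-1|\le C(|z|e^{C|y_i|}+|m_i-1|)$ and $g_i=y_iz+O(z^2)$. As $\av{y_i}=0$ and $\av{y_i^2}=1$, the first three quantities are $O(z^2+t^2)$ and the last two are $O(|z|^3+t^3)$. For $|z|>1$, (\ref{eq:T4}) and~(\ref{eq:gk}) bound them by constant multiples of
\[
e^{b^2/2},\qquad b^4e^{b^2/2},\qquad b^2,\qquad b^4+z^2,\qquad b^6,
\]
respectively. Now integrate, using $Ez^6\le Ct^6$, $t^6e^{b^2/2}\to0$ and $b^4e^{b^2/2}t^6\le Kb^3nt^6=o(x^2)$. Together with $\av{a_i^2}=O(t^4)$, this proves~(\ref{eq:T5}) and~(\ref{eq:T6}).

{\it Setting II.} Here $z=O(t)$, so $|z|>1$ does not occur. Put $d_i=t(1+|y_i|)$. Then $\max_id_i\to0$ and $\av{d_i^k}=O(t^k)$ for $k\le4$. The four expansions of $e^{g_i}$, $g_ie^{g_i}$, $m_i$ and $m_ia_i$ hold with remainders $O(d_i^4)$. Also $g_i$ and $q_i-1$ are $O(d_i)$, and $m_i-1$ and $a_i$ are $O(d_i^2)$. These bounds give~(\ref{eq:T4}), (\ref{eq:m})--(\ref{eq:h}) and the estimates of Step 3 for $|z|\le1$. Step 2 is unchanged.
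\end{proof}

Fix these parameters. For $\xi\in\mathbb R^n$, let $V_k=\av{v(\xi_i)^k}$ for $k=1,2$, let $\widehat\sigma=(V_2-V_1^2)^{1/2}$, and put
\[
W=\sum_i\{g_i(\xi_i)-a_i\},\qquad R=\tfrac12n\theta t\{(\widehat\sigma-1)^2+V_1^2\},\qquad \Delta=\max(|V_1|,|V_2-1|).
\]
By~(\ref{eq:T1}), $W=n\theta(r\widehat\sigma-tV_2/2-t/2)$, so $W+R=n\theta\widehat\sigma(r-t)$. Hence
\begin{equation}\label{eq:incl}
\{W>0\}\subset\{r>t\}\subset\{r\ge t\}\subset\{W\ge-R\}.
\end{equation}
The change of measure rests on the identity
\begin{equation}\label{eq:one}
1=Ze^{-W}\prod_iq_i(\xi_i).
\end{equation}
Put $\pi_0=Z/(\sqrt{2\pi}\,x)$ and $T=\sum_{k=1}^nh(X_k)$. By~(\ref{eq:T2}),
\begin{equation}\label{eq:pi0}
\pi_0\ge cx^{-1}\exp(-x^2/2-Cx^2t)\ge e^{-x^2}.
\end{equation}

\subsection{The main term and two remainders}
\begin{lem}\label{lem:main}
For fixed $a\ge0$, $P_F(W>-a)=\{e^a+o(1)\}\pi_0$ and $P_{\Fh}(W>-a)=\{e^a+o_p(1)\}\pi_0e^T$.
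\end{lem}
\begin{proof}
Let $H=\Fh$, $w_i=Hq_i-1$ and $U_i=H\ell_i$. These are averages of $n$ centered IID variables. By~(\ref{eq:T5}) and~(\ref{eq:T6}),
\[
\sum w_i^2=o_p(1),\qquad\sum U_i^2=o_p(x^2),\qquad\sum U_i=o_p(x).
\]
Since $\sum w_i=T$, it follows that $\prod Hq_i=e^{T+o_p(1)}$. Let $Q$ be the product of the laws $q_i\,dH/Hq_i$. By~(\ref{eq:one}),
\[
P_H(W>-a)=Z\Big(\prod_iHq_i\Big)E_Q(e^{-W};W>-a).
\]
Under $Q$, $W$ is a sum of independent terms. Its mean is $\sum U_i/(1+w_i)$, which is $o_p(x)$ by the Cauchy--Schwarz inequality. Its variance is
\[
\sum_i\frac{H(q_ig_i^2)}{1+w_i}-\sum_i\Big(a_i+\frac{U_i}{1+w_i}\Big)^2=x^2\{1+o_p(1)\},
\]
by~(\ref{eq:T6}) and $Hv^2=1+o_p(1)$. The sum of the third absolute central moments is at most $8\sum H(q_i|g_i|^3)/(1+w_i)=o_p(x^2)$. By the Berry--Esseen theorem, the distribution function of $W$ under $Q$ is within $o_p(1/x)$ of the normal one with the same mean and variance. The function $e^{-w}1\{w>-a\}$ has bounded variation, so
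\[
E_Q(e^{-W};W>-a)=\{e^a+o_p(1)\}/(\sqrt{2\pi}\,x).
\]
For $H=F$ the argument is the same, with $w_i=U_i=0$.
\end{proof}

Since $EX=0$, $EX^2=1$ and $EX^4\le C$, there are constants $c_0,C_0>0$ such that $F$ gives mass at least $2c_0$ to each of $[-C_0,-c_0]$ and $[c_0,C_0]$. Call a law {\it spread} if it gives mass at least $c_0$ to each of these intervals. By Hoeffding's inequality and~(\ref{eq:pi0}),
\begin{equation}\label{eq:spread}
P(\Fh\text{ is not spread})\le2e^{-cn}=o(\pi_0).
\end{equation}

\begin{lem}\label{lem:local}
(a) If $\Fh$ is spread, then $P_{\Fh}(W>-1)\le C\pi_0e^T$.

(b) For each $\epsilon\in(0,1]$ there is $\eta\in(0,1)$ such that the event $\{-R\le W\le-\epsilon,\ \Delta\le\eta/b^2\}$ has $P_F$-probability at most $\epsilon\pi_0$ for large $n$. If $nEh^2=O(1)$, the same is true for the averaged law $EP_{\Fh}$.
\end{lem}
\begin{proof}
Let $\phi$ be one of the four functions $\pm v$, $\pm(v^2-1)$. Let $0\le\lambda\le1/(16b^2)$ and $f_i=q_ie^{\lambda t^2\phi}$. Since $\lambda t^2|\phi|\le1+z^2/(8b^2)$, (\ref{eq:T4}) gives $\bar qe^{\lambda t^2|\phi|}\le C$ and $f_i\le Ce^{y_i^2/2}$. By~(\ref{eq:T1}), $E(\bar q\phi)=0$. Taylor's formula therefore gives
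\begin{equation}\label{eq:fbar}
E(\bar f-1)\le C\lambda^2t^4,\qquad E(\bar f-1)^2\le C(\lambda^2t^4+Eh^2).
\end{equation}

Let $H$ be spread, and let $Q'$ be the product of the laws $f_i\,dH/Hf_i$. We claim that
\begin{equation}\label{eq:anti}
\sup_wQ'(w\le W\le w+1)\le C/x.
\end{equation}
We use the Kolmogorov--Rogozin inequality~\cite{Rog}: if each of $m$ independent variables puts mass at most $1-c$ on every interval of length $l$, then their sum puts mass at most $C(cm)^{-1/2}$ on every such interval. Since $\av{y_i^2}=1$ and $\av{y_i^4}\le C$, at least $cn$ indices satisfy $1/2\le|y_i|\le C$. For such $i$, $f_i\le C$ everywhere and $f_i\ge1/2$ on $[-C_0,C_0]$. So under $Q'$, $\xi_i$ falls in each of $[-C_0,-c_0]$ and $[c_0,C_0]$ with probability at least $c$. On these intervals $g_i=\theta y_iv+O(t^2)$, so their images are at least $c_0t/2$ apart. Apply the inequality with $l=c_0t/3$, conditionally on the other coordinates, and cover $[w,w+1]$ by $O(1/t)$ intervals of length $l$. This proves~(\ref{eq:anti}).

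By~(\ref{eq:one}), (\ref{eq:prod}) and~(\ref{eq:anti}), for every $w$,
\begin{equation}\label{eq:slab}
E_H\big(e^{\lambda x^2\av{\phi(\xi_i)}};\,w\le W\le w+1\big)\le C\pi_0\,e^{-w}e^{nH(\bar f-1)}.
\end{equation}
Taking $\lambda=0$ and summing over $w=-1,0,1,\dots$ proves (a).

For (b), let $\omega\ge8$ be a constant and $\eta=1/(16\omega)$. If $\Delta\le1/2$, then $|\widehat\sigma-1|\le|\widehat\sigma^2-1|\le3\Delta/2$, so $R\le2x^2\Delta^2$. Split the event in (b) into the parts where $-(k+1)\epsilon\le W\le-k\epsilon$, $k\ge1$. On the $k$-th part $R\ge k\epsilon$, so
\[
\eta/b^2\ge\Delta\ge\Delta_k:=\sqrt{k\epsilon/2}\,/x .
\]
Thus $\av{\phi(\xi_i)}\ge\Delta_k$ for one of the four functions $\phi$. If the part is nonempty, $\lambda=\omega\Delta_k$ is admissible. By~(\ref{eq:slab}) and~(\ref{eq:fbar}), the $P_F$-probability of the event is at most
\[
C\pi_0\sum_{k\ge1}\exp\{(k+1)\epsilon-\omega k\epsilon/2+C\omega^2t^2k\epsilon\}\le C\pi_0\sum_{k\ge1}e^{-(\omega/2-3)k\epsilon}.
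\]
Here $C$ does not depend on $\omega$, so the bound is below $\epsilon\pi_0/2$ for large $\omega$. For $H=\Fh$, take expectations in~(\ref{eq:slab}) and use~(\ref{eq:prod}) and~(\ref{eq:spread}). This adds only the bounded factor $\exp(CnEh^2)$ and a term $o(\pi_0)$.
\end{proof}

\begin{lem}\label{lem:global}
Let $\PP$ be $P_F$ or $EP_{\Fh}$, and let $\eta\in(0,1)$ be fixed. Then
\[
\PP(r\ge t)\le\exp\{-x^2/2+o(x^2)\}\qquad\text{and}\qquad\PP(r\ge t,\ \Delta>\eta/b^2)=o(\pi_0).
\]
\end{lem}
\begin{proof}
Write $\EE$ for the expectation under $\PP$, and put $\delta=\eta/b^2$ and $S=\av{\xi_i^2}^{1/2}$.

{\it Step 1: a good event.} For any function with $|\phi|\le1$, Hoeffding's inequality, applied twice in the resampled case, gives
\begin{equation}\label{eq:hoef}
\PP\{|\av{\phi(\xi_i)}-E\phi|>d\}\le4e^{-nd^2/8}.
\end{equation}
Let $M=t^{-1/4}$ and $d=t^{3/4}$. Apply~(\ref{eq:hoef}) to $1\{|u|>M\}$, $(u/M)1\{|u|\le M\}$ and $(u/M)^21\{|u|\le M\}$. Also $\PP(S>e^{x^2})\le e^{-2x^2}$, since $\EE S^2=1$. As $nd^2/x^2\to\infty$, we obtain an event ${\cal E}$ with $\PP({\cal E}^c)\le2e^{-2x^2}=o(\pi_0)$ on which
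\[
1-Ct^{1/4}\le S^2\le e^{2x^2},\qquad |\av{\xi_i}|\le Ct^{1/2}+S\av{1\{|\xi_i|>M\}}^{1/2}\le Ct^{3/8}S .
\]
On ${\cal E}$, the inequality $\Delta>\delta$ implies $S^2>1+\delta/2$. Also on ${\cal E}$, the inequality $r\ge t$ implies $\av{y_i\xi_i}\ge tS(1-Ct^{3/4})$.

{\it Step 2: slices.} Let $\sigma\ge1/2$, $0<\zeta\le1$ and $0\le\lambda\le1/(4b^2)$. For the rest of this proof put $z=tu/\sigma$ and $f_i(u)=\exp(y_iz-z^2/2+\lambda z^2)$. Consider the slice
\[
{\cal E}_\sigma={\cal E}\cap\{r\ge t,\ \sigma\le S\le(1+\zeta)\sigma\}.
\]
On it, with $a=S/\sigma\in[1,1+\zeta]$,
\[
\log\prod_if_i(\xi_i)\ge x^2\{a(1-Ct^{3/4})-a^2/2+\lambda a^2\}\ge x^2(1/2+\lambda-\zeta^2/2-Ct^{3/4}).
\]
By~(\ref{eq:B}) and Taylor's formula, $\bar f\le C$ and $\bar f=1+\lambda z^2+O(|z|^3)$. So $E(\bar f-1)\le\lambda t^2/\sigma^2+Ct^3$ and $E(\bar f-1)^2\le Ct^4$. Markov's inequality and~(\ref{eq:prod}) give
\begin{equation}\label{eq:slice}
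\PP({\cal E}_\sigma)\le\exp\big[-x^2\{1/2+\lambda(1-\sigma^{-2})-\zeta^2/2-Ct^{3/4}\}\big].
\end{equation}
With $\lambda=0$ and $\zeta=1/x$, the range $1/2\le S\le e^{x^2}$ is covered by $O(x^3)$ slices. This proves the first assertion.

{\it Step 3: the second assertion when $x\ge b^3$.} Take $\lambda=1/(4b^2)$ and $\zeta^2=\lambda\delta/3$. The range $1+\delta/2\le S^2\le e^{2x^2}$ is covered by $O(x^2b^2)=O(x^3)$ slices, each with $1-\sigma^{-2}\ge\delta/3$. By~(\ref{eq:slice}) and~(\ref{eq:pi0}), their total probability divided by $\pi_0$ is at most
\[
Cx^4\exp\big[-x^2\{\eta/(24b^4)-Ct^{3/4}\}\big]\le Cx^4\exp(-cx^{2/3})\to0 .
\]

{\it Step 4: the second assertion when $x<b^3$.} By~(\ref{eq:y}), $b^2=O(\log n)$. So $x=O((\log n)^{3/2})$ and $x^2t^{3/4}\to0$. Let $J=\{u:|u|>n^{1/5}\}$, and let ${\cal O}$ be the event that some $\xi_i$ lies in $J$. Applying~(\ref{eq:hoef}) to $n^{-2/5}u^21\{u\notin J\}$ gives
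\[
\PP(S^2>1+\delta/2,\ {\cal O}^c)\le4\exp(-n^{1/5}\delta^2/32)=o(\pi_0).
\]
On ${\cal O}$ we use the slices with $\lambda=0$ and $\zeta=1/x$. For any law $H$,
\[
E_H\Big(\prod_if_i(\xi_i);{\cal O}\Big)\le\sum_iH(f_i1_J)\prod_{l\ne i}Hf_l\le CnH(J)\,e^{nH(\bar f-1)}.
\]
For $H=\Fh$, the right side has expectation $CnE(e^{\bar f-1}1_J)(Ee^{\bar f-1})^{n-1}$. Since $F(J)\le Cn^{-6/5}$ and $nt^3\to0$, in both cases $\EE(\prod f_i(\xi_i);{\cal O})\le Cn^{-1/5}$. Markov's inequality as in Step 2, summed over the slices, gives
\[
\PP({\cal E}\cap{\cal O}\cap\{r\ge t\})\le Cx^3n^{-1/5}e^{-x^2/2}=o(\pi_0).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}\label{sec:propproof}
Fix $\epsilon\in(0,1]$. By~(\ref{eq:incl}), $\{r\ge t\}$ is contained in the union of $\{W>-\epsilon\}$, the event of Lemma~\ref{lem:local}(b), and $\{r\ge t,\Delta>\eta/b^2\}$. Lemmas~\ref{lem:main}--\ref{lem:global} give
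\[
\{1-o(1)\}\pi_0\le\pi\le P_F(r\ge t)\le\{e^\epsilon+\epsilon+o(1)\}\pi_0 .
\]
As $\epsilon$ is arbitrary, $\pi\sim P_F(r\ge t)\sim\pi_0$. Now (i) follows from~(\ref{eq:T2}) and Mills' ratio.

Recall that $Eh=0$ and $|h|\le C$. Suppose first that $nEh^2=O(1)$. Then $Ee^{2T}\le\exp(CnEh^2)=O(1)$, so $e^T$ is uniformly integrable. For $a\in[0,1]$, Lemma~\ref{lem:main} shows that $P_{\Fh}(W>-a)/\pi_0-e^{a+T}\to0$ in probability. By Lemma~\ref{lem:local}(a) and~(\ref{eq:spread}), the convergence also holds in $L^1$. The same inclusions as above give
\[
P_{\Fh}(W>0)\le\pi^*\le P_{\Fh}(W>-\epsilon)+D,\qquad D\ge0,\quad ED\le\{\epsilon+o(1)\}\pi_0 .
\]
Letting $\epsilon\downarrow0$, we conclude that
\begin{equation}\label{eq:L1}
E|\pi^*/\pi-e^T|\to0\qquad\text{if }nEh^2=O(1).
\end{equation}
Suppose next that $nEh^2\to\infty$. By Lindeberg's theorem, $T/(nEh^2)^{1/2}$ is asymptotically standard normal. Since $\pi^*/\pi\ge\{1-o_p(1)\}e^T$ by Lemma~\ref{lem:main},
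\begin{equation}\label{eq:inf}
E\pi^*/\pi\to\infty\qquad\text{if }nEh^2\to\infty .
\end{equation}

Every subsequence has a further subsequence to which~(\ref{eq:L1}) or~(\ref{eq:inf}) applies, and $Ee^T\ge1$ by Jensen's inequality. This proves the lower bound in (ii). The upper bound is in Lemma~\ref{lem:global}.

By~(\ref{eq:T3}), $Eh^2\le Ct^6$. If $nEh^2\to0$, then $e^T\to1$ in $L^1$, and~(\ref{eq:L1}) gives (iii).

For fixed $F$, (\ref{eq:T3}), $|h|\le C$ and dominated convergence give
\[
Eh^2=t^6\{\gh^2\tau^2/36+o(1)\},\qquad E|h|^3=o(t^6).
\]
If $\ell<\infty$, then $Ee^T=\{1+Eh^2/2+o(t^6)\}^n\to\exp(\gamma_\y^2\tau^2\ell/72)$, and~(\ref{eq:L1}) applies. If $\ell=\infty$, then~(\ref{eq:inf}) applies. This proves (iv). \qed

\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:pf2}
{\it Step 1: conditioning on the response.} Fix $\epsilon>0$. We show that there are sets of values of $Y_n$, of probability at least $1-\epsilon$ for large $n$, with the following property. Along any sequence of points from these sets, $\gh\to\gamma_\y$, and Setting I or II holds for every $t$ of exact order $\sqrt{n^{-1}\log p}$.

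The law of large numbers takes care of $\gh$. Under (B), $\max_i|y_i|=O_p(1)$, which gives Setting I. Under (C), $\av{y_i^4}=O_p(1)$ and $\max_i|y_i|=o_p(n^{1/q})$, which gives Setting II.

Under (A) we use Daniels' theorem~\cite{Dan}: the empirical distribution function $U_n$ of $n$ uniform variables satisfies $P\{\sup_uU_n(u)/u>K_1\}\le1/K_1$. By the quantile transformation, with probability at least $1-1/K_1$,
\[
\av{1\{|\tilde\y_i|>w\}}\le K_1K\Pb(w)\qquad\text{for all }w\ge0 .
\]
With probability tending to one, $b\le2\sqrt{\log n}$ and $\max_i|y_i-\tilde\y_i|\le1/\log n$, because the sample mean and variance have errors $O_p(n^{-1/2})$. For $w\le2\sqrt{\log n}$ and large $n$, $\Pb(w-1/\log n)\le2\Pb(w)$. This gives the tail bound of Setting I with a larger constant. The first inequality in~(\ref{eq:y}) uses only this tail bound, and it implies $e^{b^2/2}=o(n)$. Since $t^6=O(1/n)$, Setting I holds.

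It therefore suffices to prove each statement conditionally on $Y_n$, along an arbitrary sequence from these sets. From now on all probabilities are conditional. We apply Proposition~\ref{prop} to $(y_i)$ and to $(-y_i)$ to obtain two-sided tails. Because $F$ may depend on $n$ in (i)--(iii), these statements hold uniformly over $j\in\cI_0$.

{\it Step 2: nonrandom cutoffs.} For $\mu>0$ let $t_\mu=\inf\{t:\Pi(t)\le\mu\}$. By (i), $\Pi(\sqrt{an^{-1}\log p})=p^{1-a/2+o(1)}$ for fixed $a>0$. Hence $t_\mu\sim\sqrt{2n^{-1}\log p}$. Also $\Pi(t_\mu)\le\mu\le\Pi(t_\mu-)$, and the outer terms are asymptotically equivalent by (i). So $\Pi(t_\mu)\to\mu$. Let $N_\mu$ be the number of $j\in\cI_0$ with $|r_j|>t_\mu$. It is a sum of independent indicators whose means tend to zero uniformly, so $N_\mu\to\Poi(\mu)$ in distribution.

{\it Step 3: the resampled maximum.} Let $\Pi^*(t)=\sum_{j\in\cI_0}\pi_j^*(t)$. For $t$ of exact order $\sqrt{n^{-1}\log p}$, (\ref{eq:G}), (\ref{eq:cheb}) and $\kappa=o(\log p)$ give
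\begin{equation}\label{eq:logG}
-\log G(t)=\{1+o(1)\}\Pi^*(t)+o(1).
\end{equation}
The terms of $\Pi^*(t)$ are independent, so by~(\ref{eq:cheb}),
\begin{equation}\label{eq:var}
{\rm var}\,\Pi^*(t)\le E\Pi^*(t)/\{(n-1)t^2\}.
\end{equation}
Thus $\Pi^*(t)/E\Pi^*(t)\to1$ in probability whenever $E\Pi^*(t)$ is bounded away from zero. Finally, $t_{\alpha,n}\le t$ if and only if $-\log G(t)\le\lambda_0$.

{\it Step 4: conclusion.} Let $\mu>\lambda_0$. By (ii), $E\Pi^*(t_\mu)\ge\mu-o(1)$. So with probability tending to one, $t_{\alpha,n}>t_\mu$ and $N\le N_\mu$. Letting $\mu\downarrow\lambda_0$ proves the tail bound in (a). For $a>2$, (ii) gives $E\Pi^*(\sqrt{an^{-1}\log p})\to0$, so $t_{\alpha,n}\le\sqrt{an^{-1}\log p}$ with probability tending to one. This completes (a).

Put $\Gamma=1$ in case (b), and $\Gamma=\exp(\gamma_\y^2\tau^2L^3/9)\in[1,\infty]$ in case (c). Since $nt_\mu^6\sim8(\log p)^3/n^2$, (iii) and (iv) give $E\Pi^*(t_\mu)\to\mu\Gamma$. With probability tending to one, we thus have $N\le N_\mu$ if $\mu\Gamma>\lambda_0$, and $N\ge N_\mu$ if $\mu\Gamma<\lambda_0$. Letting $\mu\to\lambda_0/\Gamma$ proves (b) and (c).

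In the setting of the Remark, $\gh=O_p(n^{-1/2})$, and we may add $|\gh|\le Cn^{-1/2}$ to the properties in Step 1. By~(\ref{eq:T3}), $nEh^2\le C(n\gh^2t^6+nt^8)\to0$. The proof of (iii) used only $nEh^2\to0$, so (b) follows as above. \qed

\subsection{Proof of Theorem~\ref{thm:3}}
Step 1 of Subsection~\ref{sec:pf2}, the limit $\Pi(t_\mu)\to\mu$ and~(\ref{eq:logG}) do not use independence among the predictors. By Proposition~\ref{prop}(iii) and the triangle inequality,
\[
E|\Pi^*(t_\mu)-\Pi(t_\mu)|=o(\Pi(t_\mu))=o(1).
\]
So for $\mu'<\lambda_0<\mu$ we have $t_\mu<t_{\alpha,n}\le t_{\mu'}$ with probability tending to one. Since $\Pi$ is monotone, $\Pi(t_{\alpha,n})\to\lambda_0$ in probability. Moreover, $P(N\ge k)\le EN_\mu/k+o(1)=\mu/k+o(1)$. Let $\mu\downarrow\lambda_0$. \qed

\subsection{Proof of Theorem~\ref{thm:4}}
Condition on $Y_n$ as before and take $t=z_{\alpha,n}$. Then $2\Pb(x)\sim\lambda_0/p$ and $nt^3\sim(2\log p)^{3/2}/\sqrt n$. By Proposition~\ref{prop}(i), uniformly in $j\in\cI_0$,
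\[
P(|r_j|>t)=\{1+o(1)\}\frac{\lambda_0}{p}\cosh\big(\gh\,nt^3E\tilde\x_j^3/6\big)\,e^{O(nt^4)}=o(1).
\]
If $\log p=O(n^{1/3})$, then $nt^4\to0$, and $EN_z$ converges to the stated mean. In the last case of the theorem, $nt^3\to\infty$ and $nt^4=o(nt^3)$, so $EN_z\to\infty$. Since $N_z$ is a sum of independent indicators, the theorem follows. \qed

\subsection{Proofs for Examples 3 and 4}
In both examples we use the following fact. If $nt^2\to\infty$ and $E\{\Pi^*(t)\mid Y_n\}\to\infty$ in probability, then~(\ref{eq:var}) and $G(t)\le e^{-\Pi^*(t)}$ give $P(t_{\alpha,n}>t)\to1$.

For Example 3, suppose that $t_{\alpha,n}\to0$ in probability. Then there is a nonrandom $t\to0$ with $nt^2\to\infty$ and $P(t_{\alpha,n}\le t)\to1$. Setting I holds for this $t$. By Proposition~\ref{prop}(i) and (ii), $E\{\Pi^*(t)\mid Y_n\}\ge(p-\kappa)e^{-nt^2}\to\infty$ with probability tending to one. This is a contradiction.

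For Example 4, fix $a'\in(0,a)$ and $\epsilon\in(0,1)$, and let $k=\lfloor(1-\epsilon)\log n\rfloor$. With probability tending to one, there is a set $I$ of $k$ indices with $y_i\ge a'\sqrt{2\log n}$. Let $X_1,\dots,X_n$ be the observations of a standardized null predictor. With probability at least $n^{-m}/2$, we have $X_1>n$ and $\sum_{l\ge2}X_l^2\le2n$. Given such a column, with probability at least $n^{-k}/6$ the resample $\xi$ draws the first observation exactly at the positions in $I$, and its other entries have sum of squares at most $4n$. Then $\xi/X_1$ is within Euclidean distance $2/\sqrt n$ of the indicator vector of $I$, so
\[
r(\xi)\ge\frac{\sum_{i\in I}y_i-2}{\sqrt{nk}+2}\ge\{a'\sqrt{1-\epsilon}-o(1)\}\sqrt{2n^{-1}\log p}.
\]
Since $pn^{-k-m}\to\infty$, the fact above applies. Let $a'\uparrow a$ and $\epsilon\downarrow0$. \qed

\begin{thebibliography}{99}
\bibitem{Barber} R. F. Barber. Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. arXiv:2404.06457, 2024.
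\bibitem{CHH} Y.-H. Cheng, T.-M. Huang and S.-Y. Huang. Random partitioning and distribution-based thresholding for iterative variable screening in high dimensions. arXiv:1801.00105, 2018.
\bibitem{Dan} H. E. Daniels. The statistical theory of the strength of bundles of threads. I. {\it Proc. Roy. Soc. London A}, 183:405--435, 1945.
\bibitem{Das} D. Das. High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums. arXiv:2612.33613, 2026.
\bibitem{FFS} J. Fan, Y. Feng and R. Song. Nonparametric independence screening in sparse ultra-high-dimensional additive models. {\it J. Amer. Statist. Assoc.}, 106:544--557, 2011.
\bibitem{FHY} J. Fan, P. Hall and Q. Yao. To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? {\it J. Amer. Statist. Assoc.}, 102:1282--1288, 2007.
\bibitem{FL} J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. {\it J. Roy. Statist. Soc. B}, 70:849--911, 2008.
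\bibitem{FSZ} J. Fan, Q.-M. Shao and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. {\it Ann. Statist.}, 46:989--1017, 2018.
\bibitem{Hall} P. Hall. On the relative performance of bootstrap and Edgeworth approximations of a distribution function. {\it J. Multivariate Anal.}, 35:108--129, 1990.
\bibitem{Hill} J. B. Hill. A high dimensional wild bootstrap max-test for detecting the presence of significant predictors. arXiv:2604.27813, 2026.
\bibitem{JSW} B.-Y. Jing, Q.-M. Shao and Q. Wang. Self-normalized Cram\'er-type large deviations for independent random variables. {\it Ann. Probab.}, 31:2167--2215, 2003.
\bibitem{LS} W. Liu and Q.-M. Shao. Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. {\it Ann. Statist.}, 42:2003--2025, 2014.
\bibitem{Rog} B. A. Rogozin. An estimate for concentration functions. {\it Theory Probab. Appl.}, 6:94--97, 1961.
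\bibitem{Shao} Q.-M. Shao. Self-normalized large deviations. {\it Ann. Probab.}, 25:285--328, 1997.
\bibitem{SZ} Q.-M. Shao and W.-X. Zhou. Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices. {\it Ann. Probab.}, 42:623--648, 2014.
\bibitem{Wood} A. T. A. Wood. Bootstrap relative errors and sub-exponential distributions. {\it Bernoulli}, 6:809--834, 2000.
\bibitem{WGZ} W. Wu, X. Guo and W.-X. Zhou. Cram\'er-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356, 2026.
\bibitem{ZLLZ} L.-P. Zhu, L. Li, R. Li and L.-X. Zhu. Model-free feature screening for ultrahigh-dimensional data. {\it J. Amer. Statist. Assoc.}, 106:1464--1475, 2011.
\end{thebibliography}
\end{document}
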